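\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{Learning Smooth Densities in Wasserstein Distance:\\ the Case of Vanishing Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a density of smoothness $s$ on $[0,1]^d$ can be learned from $n$ samples in the Wasserstein distance $W_p$, $p>1$. Niles-Weed and Berthet found the rate for densities bounded away from zero. For densities that may vanish they proved a slower lower bound, and matched it only for $s<1$ and $p\ge 2$. We determine the rate for every $s>0$, $d\ge1$ and $1<p<\infty$. It is
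\[
n^{-\frac{s+1}{2s+d}}+n^{-\frac{1+s/p}{s+d}}+n^{-\frac1{2p}} .
\]
The result holds for H\"older balls and for all Besov balls $B^s_{r,r'}$ with $s>d/r$. It is sharp up to constants, except that for each $(s,d)$ we lose a factor $(\log n)^{1/p}$ at no more than two values of $p$. Our estimator is a histogram whose cells follow the level sets of a pilot estimate. The cells come from a decomposition of semialgebraic sets into Lipschitz images of a cube with nearly constant Jacobian.
\end{abstract}

\section{Introduction}

Wasserstein distances are a standard measure of how well a distribution has been learned. Without assumptions, the error after $n$ samples in dimension $d$ is at least of order $n^{-1/d}$. Smoothness helps: for $d\ge3$, a density of smoothness $s$ that is bounded away from zero can be learned in $W_p$ at the rate $n^{-(s+1)/(2s+d)}$ \cite{NWB}.

The lower bound on the density is a serious restriction. It excludes data with separated clusters, and any other distribution that leaves part of the domain empty. For $p=1$ it can be dropped at no cost. For $p>1$, including the quadratic case, Niles-Weed and Berthet \cite{NWB} showed that dropping it changes the rate. Their matching upper bound covers $s<1$ and $p\ge2$, and the general case was left open. Does smoothness beyond one derivative still help when the density may vanish? Can a complicated zero set make the problem harder than their lower bound indicates? We show that higher smoothness does help, and that the known lower bounds together give the true exponent.

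\subsection{Examples}

Three informal examples explain the rate. They are made rigorous in Theorem \ref{thm:lower}.

First, add ripples of width $h$ and height $h^s$ to the uniform density. Their signs cannot be recovered when $h\approx n^{-1/(2s+d)}$, and they displace the mass by about $h^{s+1}$.

Second, fill half of the domain with isolated bumps of width $h$ and height $h^s$. When $h\approx n^{-1/(s+d)}$, each bump receives about one sample. A total mass $h^s$ is then misplaced by a distance $h$, which contributes $h^{s+p}$ to $W_p^p$.

Third, take two clusters at constant distance. Their weights are known only to within $n^{-1/2}$, and that much mass has to cross the gap.

The difficulty is to exclude worse examples. The square of a polynomial is smooth of every order, yet its zero set can cut the domain into thin sheets and cusps. An estimator that blurs mass across such a set pays a high price in $W_p$ to bring it back. A general smooth density can have this structure at many scales, in unknown locations.

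\subsection{Chart Histogram}

Let $\Omega=[0,1]^d$. Fix $1\le r,r'\le\infty$ and $s>d/r$. Let $\cF$ be the set of probability densities on $\Omega$ whose norm in the Besov space $B^s_{r,r'}(\Omega)$ is at most $L$. The index $r'$ plays no role, so our results also cover H\"older balls of every order $s>0$, and Sobolev balls with $s>d/r$. Define
\[
\alpha_1=\frac{p(s+1)}{2s+d},\qquad \alpha_2=\frac{s+p}{s+d},\qquad \alpha_3=\frac12,\qquad \alpha=\min\{\alpha_1,\alpha_2,\alpha_3\}.
\]
Let $\Lambda_n=1$ if exactly one $\alpha_i$ equals $\alpha$, and $\Lambda_n=\log n$ otherwise. For given $(s,d)$, the second case occurs for at most two values of $p$. Constants in $\lesssim$ and $\asymp$ depend only on $d,s,r,r',L,p$.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$, and let $L$ be at least a constant depending on $d,s,r,r'$. Then
\[
n^{-\alpha/p}\ \lesssim\ \inf_{\hat f}\sup_{f\in\cF}\E\, W_p(\hat f,f)\ \le\ \inf_{\hat f}\sup_{f\in\cF}\big(\E\, W_p^p(\hat f,f)\big)^{1/p}\ \lesssim\ \Lambda_n^{1/p}\,n^{-\alpha/p},
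\]
where the infima are over all estimators based on $n\ge2$ independent samples from $f$.
\end{theorem}

For $p\ge3/2$ we have $\alpha=\min\{\alpha_2,\alpha_3\}$, so the lower bound of \cite{NWB} for vanishing densities has the right exponent at every smoothness. In particular, the $W_2$ rate is $n^{-(s+2)/(2s+2d)}$ for $s<d-4$ and $n^{-1/4}$ for $s>d-4$. For instance, take H\"older densities with $d=10$ and $s=7$. The upper bounds reviewed below give at best $n^{-1/6}$, whereas the true rate is $n^{-1/4}$.

We call our estimator the \emph{chart histogram}, and we build it in three steps. First, we associate to each $g\in\cF$ a partition of $\Omega$ into cells within which mass is cheap to rearrange (Section \ref{sec:general}). A histogram on the cells of the true density attains the rate (Theorem \ref{thm:oracle}). Second, we construct a pilot estimate whose accuracy improves where the density is small (Lemma \ref{lem:pilot}). Third, we show that the cells of the pilot work as well as those of the true density, although the two partitions need not resemble each other (Theorem \ref{thm:upper}).

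\subsection{Prior Work}

Earlier results fall into three groups. (1) \emph{Integral probability metrics.} For $W_1$ and related losses, rates are known without a lower bound on the density \cite{Liang,Uppal,NWB,SAL}. These losses depend only on the difference of the two measures, so zeros cause no difficulty. Through $W_p^p\lesssim W_1$ they give the exponent $(s+1)/(2s+d)$ for $W_p^p$ when $d\ge3$, which is strictly smaller than $\alpha$. (2) \emph{$W_p$ with $p>1$.} Densities bounded below are treated in \cite{NWB}, and on manifolds in \cite{Divol}. The closest work is the part of \cite{NWB} on general densities. The lower bounds in Theorem \ref{thm:main} are due to that paper. We know of no earlier matching upper bound for general $s$ and $p$. (3) \emph{Estimation near zeros.} Patschkowski and Rohde \cite{PR} obtain faster pointwise rates where the density is small, for $s\le2$, and we use their level-dependent bandwidth. Beyond $s=2$, a small value of a nonnegative function no longer forces its derivatives to be correspondingly small; see \cite{RSH}, where this is imposed as an extra condition. We make no such assumption.

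Several of our tools are classical. Reweighting a reference density by cell counts goes back to \cite{BGM}. The induction behind Lemma \ref{lem:charts} follows the Yomdin--Gromov parametrization \cite{Yomdin,Gromov}, to which we add control of the Jacobian. The flow in Lemma \ref{lem:local} is the usual comparison of $W_p$ with a negative Sobolev norm \cite{Peyre,NWB}. Matching along a tree of cubes is standard \cite{WB}. The pilot uses tests built from pairs of candidates, as in \cite{Birge,Yatracos}.

\section{A General Formulation for Histograms}\label{sec:general}

We identify a density $u$ with its measure and write $u(B)=\int_Bu$. The volume of $B$ is $|B|$, and $P_n$ is the empirical measure of $n$ samples from $f$. We use $W_p$ for any two finite measures of equal mass. Recall that $W_p^p$ is convex in each argument and that $W_p^p(\sum_i\mu_i,\sum_i\nu_i)\le\sum_iW_p^p(\mu_i,\nu_i)$.

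The functions in $\cF$ are continuous and uniformly bounded. Beyond this, the upper bound uses only two classical facts about Besov balls with $s>d/r$ \cite{BS,DY,BM}.
\begin{itemize}
\item[(F1)] For $g\in\cF$ and $N\ge1$, there are a partition of $\Omega$ into at most $N$ dyadic cubes and a function $\pi$, polynomial of bounded degree on each cube, with $\|g-\pi\|_\infty\le C_1N^{-s/d}$.
\item[(F2)] For $0<\eta\le1$, the class $\cF$ has an $\eta$-net $\cN\subset\cF$ in the uniform norm with $\log\#\cN\lesssim\eta^{-d/s}$.
\end{itemize}
For H\"older balls, (F1) is Taylor's formula on a regular grid.

\subsection{Histograms Revisited}

A histogram is specified by a partition of $\Omega$ and a probability density $g_B$ on each cell $B$. It maps a measure $\nu$ to
\begin{equation}\label{eq:K}
K\nu=\sum_B\nu(B)\,g_B .
\end{equation}
In the ordinary histogram the cells are cubes and $g_B$ is uniform. We will instead take $g_B$ proportional to a reference density $g\in\cF$. The cells must then be chosen so that a small relative change of $g$ inside a cell causes only a small displacement. A cube does not have this property if zeros of $g$ separate it.

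We measure relative change by
\[
\Delta_B(u,g)=\int_B|u^{1/q}-g^{1/q}|^q,\qquad q=\min\{p,3/2\}.
\]
Note that $\Delta_B^{1/q}$ satisfies the triangle inequality. If $f(B)>0$ and $\rho=P_n(B)/f(B)$, then $\E\rho=1$ and $\operatorname{Var}\rho\le1/(nf(B))$. Since $|\rho^{1/q}-1|^q\le\min\{|\rho-1|,|\rho-1|^q\}$, it follows that
\begin{equation}\label{eq:binom}
\E|\rho^{1/q}-1|^q\le\min\big\{2,\ (nf(B))^{-q/2}\big\}.
\end{equation}

\subsection{From Cubes to Charts}

A set is \emph{semialgebraic of complexity at most $\kappa$} if it is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. There is no condition on the coefficients. The complexity of a map is that of its graph.

\begin{lemma}\label{lem:charts}
Let $S\subset[0,1]^d$ be semialgebraic of complexity at most $\kappa$. Up to a null set, $S$ is a disjoint union of countably many open sets $T$, each with a $C^1$ diffeomorphism $\varphi_T:(0,1)^d\to T$, such that
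\[
\|D\varphi_T\|\le C,\qquad C^{-1}|T|\le|\det D\varphi_T|\le C|T|,\qquad \sum_T|T|^{1/4}\le C .
\]
The constant $C$ depends only on $d$ and $\kappa$.
\end{lemma}

We call the sets $T$ \emph{charts}. A chart may be arbitrarily thin, and no bound on $D\varphi_T^{-1}$ is claimed or needed.

We apply the lemma to approximate level sets of $g\in\cF$. Let $b$ be the smallest power of two with $b^s\ge3$, and put
\[
\ell_m=b^{-m},\qquad a_m=\ell_m^s,\qquad h_m=(a_m/n)^{1/(2s+d)}.
\]
Let $M$ be the largest integer with $n\ell_M^{s+d}\ge1$. Then $h_m\le\ell_m$ for $0\le m\le M$, and $h_M\asymp\ell_M\asymp n^{-1/(s+d)}$. Let $\cD_m$ be the grid of cubes of side $\ell_m$.

For $0\le m\le M$, take $\pi_m$ from (F1) with $N=\ell_m^{-d}$, so that $\|g-\pi_m\|_\infty\le C_1a_m$. Set $S_m=\{\pi_m>2C_1a_m\}$ and $S_{-1}=\emptyset$. We have $g>C_1a_m$ on $S_m$ and $g\le3C_1a_m$ off $S_m$. Since $a_m\ge3a_{m+1}$, the sets $S_m$ increase with $m$. Hence
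\begin{equation}\label{eq:levels}
g\asymp a_m\ \text{ on }A_m:=S_m\setminus S_{m-1},\qquad g\lesssim a_M\ \text{ on }A_*:=\Omega\setminus S_M .
\end{equation}

The common refinement of $\cD_m$ and the partitions underlying $\pi_m$ and $\pi_{m-1}$ consists of at most $3\ell_m^{-d}$ dyadic cubes, each of side at most $\ell_m$. In each of these cubes, $A_m$ is defined by at most two polynomial inequalities of bounded degree. We rescale the cube and apply Lemma \ref{lem:charts}. This splits $A_m$ into \emph{charts of level $m$}, with $\|D\varphi_T\|\lesssim\ell_m$ and $|\det D\varphi_T|\asymp|T|$. For $\theta\in[1/4,1]$ they satisfy $\sum_T|T|^\theta\lesssim\ell_m^{d(\theta-1)}$.

Now divide $(0,1)^d$ into $b^{jd}$ equal open cubes. Their images under $\varphi_T$ are the \emph{pieces of $T$ of depth $j$}. Let $\cB_{m,j}$ be the set of depth-$j$ pieces of all charts of level $m$. Such a piece has $g(B)\asymp a_m|T|b^{-jd}$. Therefore
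\begin{equation}\label{eq:count}
\sum_{B\in\cB_{m,j}}g(B)^\theta\ \lesssim\ \ell_{m+j}^{-d}\big(a_m\ell_{m+j}^d\big)^\theta,\qquad \tfrac14\le\theta\le1 .
\end{equation}
This is the bound that a regular grid of side $\ell_{m+j}$ would satisfy. Pieces also behave like cubes under transport.

\begin{lemma}\label{lem:local}
For every $B\in\cB_{m,j}$ and every integrable $u\ge0$,
\[
W_p^p\Big(u1_B,\ \frac{u(B)}{g(B)}\,g1_B\Big)\lesssim\ell_{m+j}^p\,\Delta_B(u,g).
\]
\end{lemma}

\subsection{Oracle Solution}

Let $k_m\ge0$ be the smallest integer with $\ell_{m+k_m}\le h_m$, so that $\ell_{m+k_m}\asymp h_m$. The \emph{cells of $g$} are of two kinds:
\begin{itemize}
\item the pieces $B\in\cB_{m,k_m}$ for $0\le m\le M$, with $g_B=g1_B/g(B)$;
\item the \emph{residual cells} $B=A_*\cap Q$ of positive volume, $Q\in\cD_M$, with $g_B$ uniform on $B$.
\end{itemize}
They partition $\Omega$ up to a null set. We fix one such construction for each $g\in\cF$, and write $K_g$ for the resulting operator \eqref{eq:K}.

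Our bounds are expressed through
\begin{equation}\label{eq:UV}
\begin{gathered}
U_m=h_m^pa_m(na_mh_m^d)^{-q/2}=h_m^{p+sq}a_m^{1-q},\qquad V_m=\ell_m^pa_m(na_m\ell_m^d)^{-1/2},\\
R=\sum_{m=0}^M(U_m+V_m).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sum}
We have $U_M\asymp V_M\asymp\ell_M^{p}a_M\asymp n^{-\alpha_2}$ and $n^{-1/2}\le R\lesssim\Lambda_nn^{-\alpha}$.
\end{lemma}
\begin{proof}
The first claim follows from $h_M\asymp\ell_M\asymp n^{-1/(s+d)}$. Also $V_0=n^{-\alpha_3}$, and $U_0=n^{-\gamma}$ with $\gamma=(p+sq)/(2s+d)$. If $p\le3/2$, then $\gamma=\alpha_1$. If $p>3/2$, then
\[
\gamma=\frac{(s+d)\alpha_2+s\alpha_3}{2s+d}
\]
is a weighted average of $\alpha_2$ and $\alpha_3$. The sequences $U_m$ and $V_m$ are geometric, with ratios independent of $n$. So each sum is at most a constant times its larger end term, unless the ratio is one. In that case there is an extra factor $M+1\lesssim\log n$, and the common exponent of the end terms equals two of the $\alpha_i$. If this exponent is $\alpha$, then $\Lambda_n=\log n$. If it exceeds $\alpha$, the logarithm is absorbed.
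\end{proof}

Define the weight $\omega(t)=((t\vee a_M)/n)^{p/(2s+d)}$. By \eqref{eq:levels}, $\omega(g)\asymp h_m^p$ on $A_m$ and $\omega(g)\asymp\ell_M^p$ on $A_*$. The next lemma says that $K_g$ barely moves any density that is close to $g$.

\begin{lemma}\label{lem:smooth}
For every $g\in\cF$ and every probability density $u$,
\[
W_p^p(u,K_gu)\lesssim\int\omega(g)\,|u^{1/q}-g^{1/q}|^q+R .
\]
\end{lemma}
\begin{proof}
Transport within each cell. On pieces, use Lemma \ref{lem:local}. The residual cells have diameter $O(\ell_M)$, so their total cost is at most a constant times $\ell_M^pu(A_*)\lesssim\ell_M^p\Delta_{A_*}(u,g)+\ell_M^pa_M$.
\end{proof}

\begin{theorem}\label{thm:oracle}
For every $f\in\cF$, we have $\E\,W_p^p(K_fP_n,f)\lesssim R$.
\end{theorem}

\section{Chart Histogram}

The operator $K_f$ depends on the unknown density, so we replace $f$ by a pilot estimate. Suppose that we have $2n$ samples, which affects only constants. Let $P_n'$ and $P_n$ be the empirical measures of the two halves.

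For $0\le m\le M$, let $\cN_m$ be an $h_m^s$-net from (F2), and put $x_m=2\log\#\cN_m+h_m^{-d}\asymp h_m^{-d}$. Call $g\in\cF$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
\Big|\int\psi\,dP_n'-\int\psi g\Big|<2\sqrt{\frac{x_m}{n}\int\psi^2g}+\frac{2x_m}{n}
\qquad\text{for all }\ \psi=\frac{g_1-g_2}{g_1+g_2+a_m},
\end{equation}
where $0\le m\le M$ and $g_1,g_2\in\cN_m$. Fix a sequence that is dense in $\cF$ in the uniform norm. The pilot $\tilde f$ is its first feasible element, or its first element if none is feasible. The pilot takes countably many values, so $K_{\tilde f}$ raises no question of measurability.

\begin{lemma}\label{lem:pilot}
Let $\cL(f,g)=\int\omega(f\vee g)\,|f^{1/q}-g^{1/q}|^q$. For every $f\in\cF$, with probability $1-O(1/n)$ we have $\cL(f,\tilde f)\lesssim R$.
\end{lemma}

The \emph{chart histogram} is
\[
\hat f=K_{\tilde f}P_n .
\]
It is almost surely a probability density. The pilot determines the cells and the shape of $\hat f$ within each of them. The second half of the sample determines their masses.

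\begin{theorem}\label{thm:upper}
For every $f\in\cF$, the chart histogram satisfies $\E\,W_p^p(\hat f,f)\lesssim R$.
\end{theorem}

With Lemma \ref{lem:sum}, this gives the upper bound in Theorem \ref{thm:main}. The proof links the two partitions through the conditional expectation $u$ of $P_n$, given which cell of $\tilde f$ contains each sample. The density $u$ is close to both $\tilde f$ and $f$, so neither $K_{\tilde f}$ nor $K_f$ moves it far. Moreover $K_{\tilde f}u=\hat f$, while $K_fu$ is a conditional expectation of the oracle histogram $K_fP_n$.

\section{Optimality}

The following bounds are due to \cite{NWB}. We include a proof so that Theorem \ref{thm:main} can be checked in one place.

\begin{theorem}\label{thm:lower}
If $L$ is large enough, every estimator satisfies $\sup_{f\in\cF}\E\,W_p(\hat f,f)\gtrsim n^{-\alpha_i/p}$ for $i=1,2,3$.
\end{theorem}

For $s<1$ and $p\ge2$, an ordinary histogram suffices \cite{NWB}. This cannot extend to all $s$, and the same is true for any nonnegative kernel chosen in advance.

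\begin{theorem}\label{thm:linear}
Let $H$ be a Markov kernel on $\Omega$ that may depend on $n$ but not on the data. If $L$ is large enough, then $\sup_{f\in\cF}\E\,W_1(P_nH,f)\gtrsim n^{-2/d}$.
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the supremum. For $f\in\cF$ and $1$-Lipschitz $\phi$, taking expectations gives $|\int f(H\phi-\phi)|\le\varepsilon$. Apply this with the densities $1$ and $2x_i$, $1\le i\le d$, and use the identity
\[
|y-x|^2=|y|^2-|x|^2-\sum_i2x_i(y_i-x_i).
\]
It follows that $\iint|y-x|^2H(x,dy)\,dx\lesssim\varepsilon$. Thus $\E\,W_1(P_n,P_nH)\lesssim\sqrt\varepsilon$ under the uniform density. Every measure with $n$ atoms is at $W_1$ distance $\gtrsim n^{-1/d}$ from that density. Hence $n^{-1/d}\lesssim\varepsilon+\sqrt\varepsilon$.
\end{proof}

When $d>4p$ and $s>d-2p$, such estimators are therefore polynomially slower than the minimax rate $n^{-1/(2p)}$.

\section{Discussion}

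The minimax exponent for smooth densities in $W_p$ is determined by ripples, small isolated bumps and separated clusters. Complicated zero sets add nothing. The reason is that the region where a smooth density has size $a$ consists of $O(a^{-d/s})$ semialgebraic parts of bounded complexity, and for the purposes of transport each part behaves like a bounded number of cubes.

Our bounds leave a factor $(\log n)^{1/p}$ when the smallest exponent is tied. They do not cover Besov classes with $s\le d/r$, which can contain unbounded densities. The estimator also uses the parameters of $\cF$, and we make no claim that it is computationally efficient. The pilot enters the proof only through its membership in $\cF$ and the bound of Lemma \ref{lem:pilot}, so any other pilot with these two properties can be substituted.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:charts}}

We use the following standard facts \cite{vdD}.
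\begin{itemize}
\item Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
\item The boundary of a semialgebraic set is null, and a discrete semialgebraic set is finite.
\item A semialgebraic map is $C^1$ on an open semialgebraic subset of its domain of full measure.
\item Up to a null set, a semialgebraic subset of $[0,1]^k$ is a finite disjoint union of bands $\{(x,t):x\in S',\ \xi(x)<t<\zeta(x)\}$, with $S'\subset[0,1]^{k-1}$ and $0\le\xi<\zeta\le1$ semialgebraic.
\end{itemize}
In each case, the numbers and complexities of the resulting objects are bounded in terms of the dimensions and complexities of the inputs. In this proof, ``bounded'' and all constants are meant in this sense.

We prove a stronger statement by induction on $k$.

\medskip\noindent\textbf{Claim.} \emph{Let $S\subset[0,1]^k$, $F:S\to[0,1]^{k'}$ and $w:S\to(0,1]$ be semialgebraic of bounded complexity. Up to a null set, $S$ is a disjoint union of countably many open sets $T$, with $C^1$ diffeomorphisms $\varphi_T:(0,1)^k\to T$, such that
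\begin{enumerate}
\item[(a)] $\varphi_T$ and $F\circ\varphi_T$ are $C^1$ with bounded derivatives;
\item[(b)] $(w\circ\varphi_T)\,|\det D\varphi_T|\asymp w(T)$, where $w(T)=\int_Tw$;
\item[(c)] $\sum_Tw(T)^{1/4}$ is bounded.
\end{enumerate}}

The lemma is the \emph{plain case}, in which there is no $F$ and $w=1$. For $k=1$ the plain case holds with affine maps, because $S$ is a bounded number of intervals and points. Steps 1 and 2 deduce the claim in dimension $k$ from the plain case in dimension $k$. Step 3 deduces the plain case in dimension $k$ from the claim in dimension $k-1$.

\medskip\noindent\emph{Step 1: removing $F$.} Discarding a null set, assume that $S$ is open and $F$ is $C^1$. Let $\Gamma(x)=(x,F(x))$, and let $J(x)$ be the largest absolute value of a $k\times k$ minor of $D\Gamma(x)$. The first $k$ rows form the identity, so $J\ge1$.

Split $S$ according to the first minor that attains the maximum, and pass to interiors. On one such part, let $G$ consist of the corresponding $k$ coordinates of $\Gamma$. Then $G$ is a local diffeomorphism, so its fibers are discrete and have bounded size. Split again according to the lexicographic rank of $x$ in its fiber, and pass to interiors. We obtain a bounded number of open parts, covering $S$ up to a null set. On each of them, $G$ is a diffeomorphism onto an open semialgebraic set $\tilde S\subset[0,1]^k$.

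By Cramer's rule and the maximality of the minor, every entry of $D(\Gamma\circ G^{-1})$ has absolute value at most one. Put $\tilde w=(w/J)\circ G^{-1}$, which takes values in $(0,1]$. Suppose that maps $\tilde\varphi$ satisfy the claim for $(\tilde S,\tilde w)$ with no $F$. Then the maps $\varphi=G^{-1}\circ\tilde\varphi$ satisfy (a) by the chain rule. They satisfy (b) and (c) because $(w\circ\varphi)|\det D\varphi|=(\tilde w\circ\tilde\varphi)|\det D\tilde\varphi|$.

\medskip\noindent\emph{Step 2: removing $w$.} Suppose that there is no $F$. For $i\ge0$, the set $\{2^{-i-1}<w\le2^{-i}\}$ has complexity bounded independently of $i$. Apply the plain case to each of these sets. Properties (a) and (b) are immediate. A chart in the $i$-th set has $w(T)\le2^{-i}|T|$, so $\sum_Tw(T)^{1/4}\lesssim\sum_i2^{-i/4}$. This gives (c).

\medskip\noindent\emph{Step 3: lowering the dimension.} In the plain case it suffices to treat one band. Apply the claim in dimension $k-1$ to its base $S'$, with $F=(\xi,\zeta)$ and $w=\zeta-\xi$. For each resulting map $\varphi'$ onto $T'$, define
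\[
\varphi(z,t)=\Big(\varphi'(z),\ (1-t)\,\xi(\varphi'(z))+t\,\zeta(\varphi'(z))\Big).
\]
This is a $C^1$ diffeomorphism from $(0,1)^k$ onto the part $T$ of the band above $T'$. Its derivative is bounded by (a). Moreover $|T|=w(T')$ and $|\det D\varphi|=(w\circ\varphi')|\det D\varphi'|$. So (b) and (c) carry over. \qed

\subsection{Proof of Lemma \ref{lem:local}}

Composing $\varphi_T$ with an affine map gives a diffeomorphism from $(0,1)^d$ onto $B$. It is $O(\ell_{m+j})$-Lipschitz, since the cube is convex, and its Jacobian is constant up to a bounded factor. Pull back the measures $u$ and $g$, and divide both by $g(B)$. The quantity $\Delta$ is invariant under a change of variables, and both sides of the lemma are homogeneous of degree one in $(u,g)$. Also $W_p^p\lesssim W_q^q$ on the unit cube. By \eqref{eq:levels}, it therefore suffices to prove
\[
W_q^q(u,\mu w)\lesssim\Delta:=\int|u^{1/q}-w^{1/q}|^q,\qquad \mu=\int u,
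\]
for a probability density $w\asymp1$ on the unit cube.

If $|\mu-1|\ge1/2$, then $W_q^q(u,\mu w)\lesssim\mu\lesssim|\mu^{1/q}-1|^q\le\Delta$. The last step is the triangle inequality in $L^q$.

Now let $|\mu-1|<1/2$. Put $v=\min\{u,2w\}$ and $e=\int(u-v)$. On $\{u>2w\}$ we have $u\lesssim|u^{1/q}-w^{1/q}|^q$, so $e\lesssim\Delta$. Hence $u_0=v+ew$ satisfies $W_q^q(u,u_0)\lesssim e\lesssim\Delta$. Since $v$ and $w$ are bounded,
\[
\|v-w\|_q^q\lesssim\int|v^{1/q}-w^{1/q}|^q\le\Delta .
\]
Let $u_1=\mu w$ and $F_0=u_0-u_1=(v-w)-w\int(v-w)$. Then $\int F_0=0$ and $\|F_0\|_q^q\lesssim\Delta$.

Let $F_i$ be the average of $F_0$ over the first $i$ coordinates, so that $F_d=0$. Let $Y_i$ be the integral of $F_{i-1}-F_i$ in the $i$-th coordinate from $0$ to $x_i$. Then $Y_i$ vanishes at $x_i\in\{0,1\}$, and $\|Y_i\|_q\le2\|F_0\|_q$. The vector field $Y$, extended by zero, satisfies $\operatorname{div}Y=F_0$ in the sense of distributions.

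Thus $u_t=(1-t)u_0+tu_1$ solves the continuity equation with velocity $Y/u_t$, and $u_t\gtrsim t$ on the cube. For $q>1$, the $W_q$ distance between the endpoints of such a curve is at most the time integral of the $L^q(u_t)$ norm of its velocity \cite[Theorem 8.3.1]{AGS}. Hence
\[
W_q(u_0,u_1)\le\int_0^1\Big(\int\frac{|Y|^q}{u_t^{q-1}}\Big)^{1/q}dt\lesssim\|F_0\|_q\int_0^1t^{-(q-1)/q}\,dt\lesssim\Delta^{1/q}.
\]
The triangle inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

In this proof, all sets and charts are those of $f$. Call the charts and the residual cells \emph{leaves}. Let $\nu$ give each leaf its empirical mass, spread proportionally to $f$ on charts and uniformly on residual cells. We bound $W_p(\nu,f)$ and $W_p(K_fP_n,\nu)$ separately.

\medskip\noindent\emph{Transport between leaves.} Form a tree rooted at $\Omega$. The children of $Q\in\cD_m$ are the level-$m$ charts inside $Q$, together with its subcubes in $\cD_{m+1}$ if $m<M$, or its residual cell if $m=M$. For a node $c$, let $E_c$ be the union of the leaves at or below it.

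Match $\nu$ with $f$ from the bottom up. On a chart the two measures are proportional, so their common mass stays in place. On a residual cell, their common mass moves a distance $O(\ell_M)$. Each node $c$ passes an unmatched surplus or deficit of size $|P_n(E_c)-f(E_c)|$ to its parent. A parent $Q\in\cD_m$ matches as much as possible of what it receives, at distance $O(\ell_m)$. Nothing remains at the root. Therefore
\[
W_p^p(\nu,f)\lesssim\ell_M^pf(A_*)+\sum_{m=0}^M\ell_m^p\sum_{Q\in\cD_m}\ \sum_{c\text{ child of }Q}|P_n(E_c)-f(E_c)| .
\]
Each absolute value has expectation at most $\sqrt{f(E_c)/n}$. For fixed $m$, there are $O(\ell_m^{-d})$ children that are not charts. For these, $E_c$ is disjoint from $S_m$, so $f(E_c)\lesssim a_m\ell_m^d$. For the charts, use \eqref{eq:count} with $j=0$ and $\theta=1/2$. We obtain
\[
\E\,W_p^p(\nu,f)\lesssim\ell_M^pa_M+\sum_{m=0}^M\ell_m^{p-d}\sqrt{a_m\ell_m^d/n}\ \lesssim\ \sum_{m=0}^MV_m .
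\]

\medskip\noindent\emph{Transport within charts.} The measures $\nu$ and $K_fP_n$ agree on residual cells. Fix a chart $T$ of level $m$. For $0\le j\le k_m$, let $\nu_j$ be the measure on $T$ that equals $(P_n(B)/f(B))f$ on each piece $B$ of depth $j$. Then $\nu_0$ and $\nu_{k_m}$ are the restrictions to $T$ of $\nu$ and $K_fP_n$.

Apply Lemma \ref{lem:local} on each piece of depth $j$, with $u=\nu_{j+1}$ and $g=f$. Then apply \eqref{eq:binom} on each piece of depth $j+1$. This gives
\[
\E\,W_p^p(\nu_{j+1},\nu_j)\lesssim\ell_{m+j}^p\,n^{-q/2}\sum_{B\subset T\text{ of depth }j+1}f(B)^{1-q/2}\lesssim\ell_m^p\,n^{-q/2}f(T)^{1-q/2}\,b^{j(dq/2-p)} .
\]
By the triangle inequality for $W_p$ and Minkowski's inequality,
\[
\E\,W_p^p(\nu_{k_m},\nu_0)\lesssim\ell_m^p\,n^{-q/2}f(T)^{1-q/2}\,G_m,\qquad G_m=\Big(\sum_{0\le j<k_m}b^{j(dq/2-p)/p}\Big)^p .
\]
Put $N_m=na_m\ell_m^d\ge1$. By \eqref{eq:count}, the sum over all charts of level $m$ is at most a constant times
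\begin{equation}\label{eq:within}
\ell_m^pa_mN_m^{-q/2}G_m .
\end{equation}
Note that $b^{k_m}\asymp\ell_m/h_m=N_m^{1/(2s+d)}$. If $dq/2>p$, then $G_m\lesssim(\ell_m/h_m)^{dq/2-p}$, and \eqref{eq:within} is $O(U_m)$. If $dq/2\le p$, then $G_m\lesssim(1+\log N_m)^p\lesssim N_m^{(q-1)/2}$ because $q>1$, and \eqref{eq:within} is $O(V_m)$. Summing over $m$ gives $\E\,W_p^p(K_fP_n,\nu)\lesssim R$. \qed

\subsection{Proof of Lemma \ref{lem:pilot}}

Every test function in \eqref{eq:feasible} satisfies $|\psi|\le1$. By Bernstein's inequality, $f$ violates a given constraint of level $m$ with probability at most $2e^{-x_m}$. There are at most $(\#\cN_m)^2$ such constraints. So $f$ is infeasible with probability at most
\[
2\sum_{m=0}^M\exp(-h_m^{-d})\le2(M+1)\exp\big(-n^{d/(2s+d)}\big)\lesssim1/n .
\]
Suppose that $f$ is feasible. The constraints are finitely many strict inequalities, continuous in the uniform norm. Hence $g=\tilde f$ is also feasible.

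Fix $m$. Write $a=a_m$, $\eta=h_m^s\le a$ and $\varepsilon^2=\eta^2/a=1/(nh_m^d)\asymp x_m/n$. Choose $f',g'\in\cN_m$ within $\eta$ of $f$ and $g$, and set
\[
\psi=\frac{f'-g'}{f'+g'+a},\qquad \tau=\int\psi\,(f'-g')=\int\psi^2(f'+g'+a).
\]
We have $\int\psi^2(f+g)\le2\tau$ and $\int|\psi|\le\sqrt{\tau/a}$. Using \eqref{eq:feasible} for both $f$ and $g$,
\[
\tau\le\Big|\int\psi\,(f-g)\Big|+2\eta\int|\psi|\lesssim\varepsilon\sqrt\tau+\varepsilon^2 .
\]
Thus $\tau\lesssim\varepsilon^2$. Since $(f-g)^2\le2(f'-g')^2+8\eta^2$ and $f'+g'+a\le3(f+g+a)$, we conclude that
\begin{equation}\label{eq:pilotlevel}
\int\frac{(f-g)^2}{f+g+a_m}\lesssim\frac{h_m^{2s}}{a_m},\qquad 0\le m\le M .
\end{equation}

Let $Z_0=\{f\vee g>1\}$, and $Z_m=\{a_m<f\vee g\le a_{m-1}\}$ for $1\le m\le M$. On $Z_m$ we have $f\vee g\asymp a_m$. So \eqref{eq:pilotlevel} gives $\int_{Z_m}(f-g)^2\lesssim h_m^{2s}$, and H\"older's inequality gives $\int_{Z_m}|f-g|^q\lesssim h_m^{sq}$. On the same set, $\omega(f\vee g)\asymp h_m^p$ and
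\[
|f^{1/q}-g^{1/q}|^q\le(f\vee g)^{1-q}|f-g|^q\le a_m^{1-q}|f-g|^q .
\]
Hence $Z_m$ contributes $O(h_m^{p+sq}a_m^{1-q})=O(U_m)$ to $\cL(f,g)$. The remaining set $\{f\vee g\le a_M\}$ contributes at most $h_M^pa_M\lesssim U_M$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Since $W_p$ is bounded and $R\ge n^{-1/2}$, the exceptional event of Lemma \ref{lem:pilot} contributes $O(R)$. Condition on the first half of the sample, and assume that $g=\tilde f$ satisfies $\cL(f,g)\lesssim R$.

Let $\mathcal G$ be the $\sigma$-field that records which cell of $g$ contains each point of the second half. Given $\mathcal G$, a point in the cell $B$ has density $f1_B/f(B)$. Thus $\E[P_n\mid\mathcal G]$ has the density
\[
u=\sum_{B:\,f(B)>0}\frac{P_n(B)}{f(B)}\,f1_B ,
\]
where the sum is over cells of $g$. Almost surely $u(B)=P_n(B)$ for every such cell, and cells with $f(B)=0$ contain no sample. So $K_gu=\hat f$, and
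\begin{equation}\label{eq:three}
W_p(\hat f,f)\le W_p(K_gu,u)+W_p(u,K_fu)+W_p(K_fu,f).
\end{equation}

By linearity, $K_fu=\E[K_fP_n\mid\mathcal G]$. Convexity of $W_p^p$ and Theorem \ref{thm:oracle} give
\[
\E\,W_p^p(K_fu,f)\le\E\,W_p^p(K_fP_n,f)\lesssim R .
\]

For the other two terms, put $e(x)=\E|u(x)^{1/q}-f(x)^{1/q}|^q$. Apply Lemma \ref{lem:smooth} once with $g$ and once with $f$. In the first application, use $|u^{1/q}-g^{1/q}|^q\lesssim|u^{1/q}-f^{1/q}|^q+|f^{1/q}-g^{1/q}|^q$. This gives
\begin{equation}\label{eq:two}
\E\,W_p^p(K_gu,u)+\E\,W_p^p(u,K_fu)\lesssim R+\cL(f,g)+\int\omega(g)\,e+\int\omega(f)\,e .
\end{equation}
By \eqref{eq:binom}, $e\le2f$ almost everywhere, and $\int_Be\le f(B)^{1-q/2}n^{-q/2}$ for every cell $B$ of $g$.

On $\{f\le2g\}$ we have $\omega(f)\lesssim\omega(g)$. On $\{f>2g\}$ we have $e\le2f\lesssim|f^{1/q}-g^{1/q}|^q$. Therefore
\[
\int\omega(f)\,e\lesssim\int\omega(g)\,e+\cL(f,g).
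\]
It remains to bound $\int\omega(g)e$. The weight $\omega(g)$ is constant up to a bounded factor on each cell of $g$. We divide these cells into three groups.

\begin{enumerate}
\item \emph{Cells with $f(B)>2g(B)$.} The triangle inequality in $L^q$ gives $f(B)^{1/q}-g(B)^{1/q}\le\Delta_B(f,g)^{1/q}$. Hence $\int_Be\le2f(B)\lesssim\Delta_B(f,g)$. These cells contribute $O(\cL(f,g))$.
\item \emph{Residual cells with $f(B)\le2g(B)$.} They contribute $O(\ell_M^pg(A_*))=O(\ell_M^pa_M)$.
\item \emph{Pieces $B\in\cB_{m,k_m}$ with $f(B)\le2g(B)$.} By \eqref{eq:count} and $\ell_{m+k_m}\asymp h_m$, those of level $m$ contribute at most a constant times
\[
h_m^p\,n^{-q/2}\sum_{B\in\cB_{m,k_m}}g(B)^{1-q/2}\lesssim h_m^{p-d}\,n^{-q/2}(a_mh_m^d)^{1-q/2}=U_m .
\]
\end{enumerate}
So the right side of \eqref{eq:two} is $O(R)$. With \eqref{eq:three}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

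The minimax risk is nonincreasing in $n$, so we may take $n$ large. Fix smooth functions $\psi^+,\psi^-$ with values in $[0,1]$, equal positive integrals, and disjoint compact supports in $(0,1)^d$. Let $1/h$ be an even integer such that the number $N=h^{-d}/2$ of grid cubes $Q$ of side $h$ in $\{x_1\le1/2\}$ is at least $8$. Let $\psi_Q^\pm$ be the copies of $\psi^\pm$ rescaled to $Q$. For $0<\delta\le1/2$ and $\sigma\in\{-1,1\}^N$, put
\[
f_\sigma=f_0+\delta h^s\sum_Q\sigma_Q(\psi_Q^+-\psi_Q^-),
\]
with $f_0$ chosen below. A combination of the functions $h^s\psi_Q^\pm$ with bounded coefficients has uniform norm $O(h^s)$, and $C^k$ norm $O(h^{s-k})$ for a fixed integer $k>s$. By interpolation it is bounded in $B^s_{\infty,1}$, and hence in $B^s_{r,r'}$. So both families below lie in $\cF$ when $L$ is large enough.

By the Varshamov--Gilbert bound, there are more than $2^{N/8}$ sign vectors at pairwise Hamming distance at least $N/8$. Suppose that all distinct pairs among them satisfy $n\,\mathrm{KL}(f_\sigma,f_{\sigma'})\le c_0N$ and $W_p(f_\sigma,f_{\sigma'})\ge t$, where $c_0$ is a small absolute constant. Then the minimax risk is $\gtrsim t$ by Fano's inequality \cite[Lemma 2.9 and Theorem 2.5]{Tsybakov}.

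\medskip\noindent\emph{The exponent $\alpha_1$.} Let $f_0=1$. Then $\mathrm{KL}(f_\sigma,f_{\sigma'})\lesssim\delta^2h^{2s}$. The function $h\sum_Q(\sigma_Q-\sigma'_Q)(\psi_Q^+-\psi_Q^-)$ is $O(1)$-Lipschitz. Integrating it against $f_\sigma-f_{\sigma'}$ gives $W_p\ge W_1\gtrsim\delta h^{s+1}$. Take $h\asymp n^{-1/(2s+d)}$ and $\delta$ a small constant.

\medskip\noindent\emph{The exponents $\alpha_2$ and $\alpha_3$.} Let $\chi$ be a fixed smooth density supported in $\{x_1>1/2\}$. Let $f_0=\lambda\chi+h^s\sum_Q(\psi_Q^++\psi_Q^-)$, where $\lambda\in[0,1]$ normalizes the mass. Then $\mathrm{KL}(f_\sigma,f_{\sigma'})\lesssim\delta^2h^s$.

Whenever $\sigma_Q\ne\sigma'_Q$, one bump in $Q$ has surplus mass of order $\delta h^{s+d}$. That bump is at distance $\gtrsim h$ from the rest of the common support. Hence $W_p^p(f_\sigma,f_{\sigma'})\gtrsim\delta h^{s+p}$. For $nh^{s+d}\gtrsim1$ we may take $\delta=c(nh^{s+d})^{-1/2}$ with $c$ small. The choice $h\asymp n^{-1/(s+d)}$ gives $t^p\asymp n^{-\alpha_2}$, and a constant $h$ gives $t^p\asymp n^{-\alpha_3}$. \qed

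\end{document}
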